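# A short proof of the large-bank limit for bandit processes with geometric responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a two-armed bandit with one known treatment and one unknown treatment whose survival times are geometric with finite prior mean. Wang (2002) stated that the advantage of the unknown treatment tends to its myopic value as the number of patients under observation grows. We prove this, for every summable discount sequence, by showing that the differences are the increments of a bounded nondecreasing sequence. Under Wang's regularity condition, his two limits for break-even values follow. His remaining theorem, on many observed failures, is proved when the prior's support contains the parameter value at which the treatments are equally good. An example shows that it can fail otherwise.

*MSC:* 62L05; 62L15

*Keywords:* Bandit processes; Break-even value; Delayed response; Geometric survival time; Value of information

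## 1. Introduction

Bandit processes with delayed geometric responses were introduced by Eick (1988) and developed by Wang (2000, 2002). They model a clinical trial in which each patient must be treated while some earlier patients are still alive. For bandit problems in general, see Berry and Fristedt (1985).

The living patients on the unknown treatment form the *information bank*. The main result of Wang (2002), his Theorem 1, says that for a large bank the comparison between the treatments reduces to a comparison of their expected survival times. Wang attributes the observation, without proof, to Eick. His argument, the only one we know of, uses an induction on the horizon, an expansion of the dynamic programming equation, a binomial identity and an Euler summation.

The proof given here needs none of these. Giving the unknown treatment to the current patient adds one member to the bank. An extra member cannot hurt, and the worth of the trial is bounded, so the gain from one more member tends to zero.

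That extra information cannot hurt is classical (Blackwell, 1953), and Eick (1988) already studies how the value depends on the bank. We claim no novelty for this monotonicity. Moscarini and Smith (2002) study the vanishing marginal value of an observation in static decision problems. Rosenberg et al. (2009) bound the total amount of experimentation by summing over stages and comparing with full information. Our contribution is to apply such reasoning to the size of the bank.

Section 2 describes the model. In Section 3, Lemma 1 and Theorem 1 contain the whole proof of the main result. The rest of that section treats the other results of Wang (2002), numbered as in that paper. No earlier result on bandits is used.

## 2. The model and earlier results

Patient $i=1,2,\ldots$ arrives at time $i-1$ and receives treatment $x$ or $y$. His survival time $Z_i$ is $X_i$ under $x$ and $Y_i$ under $y$. The $Y_i$ are nonnegative, have known mean $k>1$, and are independent of each other and of everything else. They carry no information and are left out of the observed history.

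Given $\theta\in(0,1)$, each living patient on $x$ survives each period with probability $\theta$, independently. The outcome is seen at the end of the period. Thus
$$P(X=t\mid\theta)=(1-\theta)\theta^t,\quad t=0,1,\ldots,\qquad m(\theta):=E(X\mid\theta)=\frac{\theta}{1-\theta}.$$
(Counting survival times from 1 would change nothing in Lemma 1 or Theorem 1. Condition C below requires counting from 0.)

Let $\mu$ be the prior of $\theta$. For real $s,f\ge0$, the posterior $\nu=(s,f)\mu$ after $s$ successes and $f$ failures is proportional to $\theta^s(1-\theta)^f\mu(d\theta)$. We assume throughout that $E(X|\nu)=\int m\,d\nu<\infty$, so that the worths below are finite.

The discount sequence $D=(\alpha_1,\alpha_2,\ldots)$ is nonnegative and summable, and is scaled so that $\alpha_1=1$. Put $A=\sum_{i\ge2}\alpha_i$ and $D_1=(1,0,0,\ldots)$. Wang (2002) states his results for $D=D_n=(1,\alpha,\ldots,\alpha^{n-1},0,\ldots)$.

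At state $(\nu,r,D)$, the parameter has distribution $\nu$ and $r$ earlier patients are alive on $x$. A strategy treats each new patient according to the history observed so far, and its worth is $E\sum_{i\ge1}\alpha_iZ_i$. Let $V^{(x)}$ and $V^{(y)}$ be the suprema of the worth over strategies that start with $x$ and with $y$, respectively. The advantage of $x$ is
$$\Delta(\nu,r,D)=V^{(x)}(\nu,r,D)-V^{(y)}(\nu,r,D).$$
In particular, $\Delta(\nu,r,D_1)=E(X|\nu)-k$.

A *break-even value* $s^*(r,f)$ is a root $s\ge0$ of $\Delta((s,f)\mu,r,D)=0$. Statements about $s^*(r,f)$ apply to any choice of roots, whenever roots exist. The myopic break-even value $s_1^*(0,f)$ solves $E(X|(s,f)\mu)=k$.

Wang (2002) works under three conditions, the first two taken from Eick (1988).

**Condition A.** $\alpha_i\ge\sum_{j>i}\alpha_j$ for every $i$.

**Condition B.** The prior $\mu$ is not a point mass and has no mass at 0 or 1.

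**Condition C.** The mean $E(X|(s,f)\mu)$ is continuous and strictly increasing in $s$, and nonincreasing in $f$. For fixed $s$, both this mean and $E(\theta|(s,f)\mu)$ tend to 0 as $f\to\infty$.

Under Condition A, Eick shows that $\Delta$ is nondecreasing in $s$, so that break-even values determine the optimal initial treatment. Wang (2000) studies how these values vary with $f$, $k$ and the horizon. Our results assume none of the three conditions except where stated.

## 3. Limits of the advantage and of the break-even values

Consider a trial in which $r$ patients are alive on $x$ at time 0, patient 1 is absent, and patients $2,3,\ldots$ arrive as usual. Let
$$c_r(\nu)=\sup E\sum_{i\ge2}\alpha_iZ_i,$$
where the supremum is over all strategies for this trial.

**Lemma 1.** *The sequence $c_r(\nu)$ is nondecreasing and bounded, and*
$$\Delta(\nu,r,D)=E(X|\nu)-k+c_{r+1}(\nu)-c_r(\nu).\tag{1}$$

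**Proof.** A strategy for a bank of size $r$ can be run on a bank of size $r+1$ by ignoring one member, and its worth is unchanged. Hence $c_r\le c_{r+1}$. Since $0\le Z_i\le X_i+Y_i$, we have $0\le c_r\le A\{E(X|\nu)+k\}$.

If patient 1 receives $y$, he contributes $k$ and leaves the bank as it is. If he receives $x$, he contributes $E(X|\nu)$ and, by lack of memory, is one more member of the bank at time 0. Therefore
$$V^{(y)}(\nu,r,D)=k+c_r(\nu),\qquad V^{(x)}(\nu,r,D)=E(X|\nu)+c_{r+1}(\nu).$$
Subtracting gives (1). □

**Theorem 1.** *For every $\nu=(s,f)\mu$ with $E(X|\nu)<\infty$ and every summable $D$, in particular for every $D_n$,*
$$\lim_{r\to\infty}\,[\Delta(\nu,r,D)-\Delta(\nu,r,D_1)]=0.$$
*Moreover, these differences are nonnegative and have a finite sum over $r$.*

**Proof.** By (1), they are the increments $c_{r+1}-c_r$ of a bounded nondecreasing sequence. □

We turn to the break-even values. Since $s^*(r,f)$ moves with $r$, some uniformity in $s$ is needed.

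**Corollary 1.** *Under Condition C, if $s_1^*(0,f)$ exists, then $\lim_{r\to\infty}s^*(r,f)=s_1^*(0,f)$.*

**Proof.** Fix $f$. Write $s_r=s^*(r,f)$ and $\nu_s=(s,f)\mu$, and let $g_s$ be the density of $\nu_s$ with respect to $\mu$. By Lemma 1, $E(X|\nu_{s_r})\le k$, so $s_r$ lies in $I=[0,s_1^*(0,f)]$. Let $s_r\to t$ along a subsequence.

Given $\theta$, the expected payoff of any strategy in the definition of $c_j$ lies in $[0,A(m(\theta)+k)]$ and does not depend on the prior. Hence
$$\sup_j|c_j(\nu_{s_r})-c_j(\nu_t)|\le A\int(m+k)\,|g_{s_r}-g_t|\,d\mu\to0.$$
The limit follows by dominated convergence, because the $g_s$, $s\in I$, are bounded by a constant multiple of $g_0$. By (1) and Theorem 1, along the subsequence,
$$k-E(X|\nu_{s_r})=c_{r+1}(\nu_t)-c_r(\nu_t)+o(1)\to0.$$
Condition C now gives $E(X|\nu_t)=k$, and so $t=s_1^*(0,f)$. □

For the limits in $f$, we bound the increments by the expected value of perfect information (Raiffa and Schlaifer, 1961). For a single patient this is
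$$G(\nu)=\int\max(m,k)\,d\nu-\max\{E(X|\nu),k\}=\min\Big\{\int(m-k)^+d\nu,\ \int(k-m)^+d\nu\Big\}.$$

**Lemma 2.** *We have $\sum_{r\ge0}[c_{r+1}(\nu)-c_r(\nu)]\le A\,G(\nu)$. In particular, if $\Delta(\nu,r,D)=0$, then*
$$0\le k-E(X|\nu)\le A\,G(\nu).\tag{2}$$

**Proof.** Given $\theta$, the treatment chosen for patient $i$ is independent of $(X_i,Y_i)$. Thus $E(Z_i|\theta)\le\max(m(\theta),k)$, and $c_r\le A\int\max(m,k)\,d\nu$. Using one treatment throughout gives $c_0\ge A\max\{E(X|\nu),k\}$. The sum telescopes, and (2) follows from (1). □

**Theorem 2.** *Under Condition C, $\lim_{f\to\infty}s^*(r,f)=\infty$, uniformly in $r$.*

**Proof.** Since $G(\nu)\le E(X|\nu)$, inequality (2) gives
$$E(X|(s^*(r,f),f)\mu)\ge\frac{k}{1+A}.\tag{3}$$
For any $M$, we have $E(X|(M,f)\mu)<k/(1+A)$ once $f$ is large. Monotonicity in $s$ then forces $s^*(r,f)>M$ for every $r$. □

Wang's third theorem asserts that $\Delta((s^*(0,f),f)\mu,r,D_n)\to0$ as $f\to\infty$, under Conditions A–C. The example at the end of this section shows that these conditions do not suffice. We therefore add a hypothesis on $\theta_0=k/(k+1)$, the solution of $m(\theta)=k$. Every beta prior satisfies it.

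**Theorem 3.** *If $\theta_0$ belongs to the support of $\mu$, then $\lim_{f\to\infty}\sup_{s\ge0}G((s,f)\mu)=0$, and*
$$\lim_{f\to\infty}\Delta((s^*(0,f),f)\mu,r,D)=0\quad\text{uniformly in }r.$$

**Proof.** Let $f\ge1$ and $\rho_f=(kf,f)\mu$. Raising $s$ multiplies the posterior density by an increasing function of $\theta$. It therefore cannot lower the mean of $(m-k)^+$ or raise the mean of $(k-m)^+$. Using the first fact for $s\le kf$ and the second for $s\ge kf$, we obtain
$$\sup_{s\ge0}G((s,f)\mu)\le\int|m-k|\,d\rho_f.$$

We estimate the right side by Laplace's method. The measure $\rho_f$ is proportional to $h^f\mu$, where $h(\theta)=\theta^k(1-\theta)$ has its unique maximum on $[0,1]$ at $\theta_0$. Given $\varepsilon>0$, choose $0<b<a<h(\theta_0)$ such that $h\le b$ wherever $|m-k|\ge\varepsilon$. The support hypothesis gives $\mu(h>a)>0$. Since $|m-k|h\le1+k$,
$$\int|m-k|\,d\rho_f\le\varepsilon+\frac{(1+k)\,b^{f-1}}{a^f\mu(h>a)}.$$
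The last term tends to 0, which proves the first assertion.

Now let $\nu=(s^*(0,f),f)\mu$, so that $\Delta(\nu,0,D)=0$. By (1),
$$\Delta(\nu,r,D)=(c_{r+1}-c_r)-(c_1-c_0).$$
Both increments lie in $[0,A\,G(\nu)]$ by Lemmas 1 and 2, and the second assertion follows. □

**Corollary 2.** *If $\theta_0$ belongs to the support of $\mu$, then for every $r$ the posterior $(s^*(r,f),f)\mu$ converges weakly to the point mass at $\theta_0$ as $f\to\infty$.*

**Proof.** For this posterior $\nu$, inequality (2) and Theorem 3 give
$$\int|m-k|\,d\nu=|E(X|\nu)-k|+2G(\nu)\le(A+2)\,G(\nu)\to0.$$
The claim follows because $m$ has a continuous inverse. □

**Example.** Let $k=2$ and $D=D_2=(1,\frac12,0,\ldots)$. Let $\mu$ put mass $\frac13$ at each of $\frac12$ and $\frac34$, and spread the remaining mass uniformly over $(0,\frac12)$. Conditions A and B clearly hold. Condition C holds by the likelihood ratio ordering used above, because $m$ is bounded on the support and 0 belongs to the support. However, $\theta_0=\frac23$ does not belong to the support.

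Only patient 2 contributes to $c_r$, so
$$c_r(\nu)=1+\frac12\sum_{j=0}^r\binom rj\Big(\int\theta^j(1-\theta)^{r-j}(m-2)\,d\nu\Big)^+.\tag{4}$$
Hence $\Delta(\nu,r,D)$ is weakly continuous in $\nu$ on $[0,\frac34]$. For large $f$, the function $s\mapsto\Delta((s,f)\mu,0,D)$ is negative at 0, since $\Delta\le\frac32E(X|\nu)-2$ by Lemma 2. It is positive for large $s$, since the posterior mean of $X$ tends to 3. Thus a break-even value $s=s^*(0,f)$ exists. Put $\nu_f=(s,f)\mu$.

We have $m\le1$ on $(0,\frac12]$ and $m(\frac34)=3$, so (3) gives $\nu_f\{\frac34\}\ge\frac16$. Therefore
$$(3/2)^s\,2^{-f}=\nu_f\{\tfrac34\}/\nu_f\{\tfrac12\}\ge\tfrac16,$$
which forces $s\ge f$ for large $f$. Consequently
$$\frac{\nu_f((0,\frac12))}{\nu_f\{\frac12\}}=2\int_0^{1/2}(2\theta)^s(2-2\theta)^f\,d\theta\le2\int_0^{1/2}\{4\theta(1-\theta)\}^f\,d\theta\to0.$$

Every weak limit point $\sigma$ of $\nu_f$ thus has some mass $w$ at $\frac34$ and mass $1-w$ at $\frac12$. It satisfies $\Delta(\sigma,0,D)=0$, so $E(X|\sigma)=1+2w\le2$ and $w\le\frac12$. For such $w$, formula (4) gives
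$$c_0=1,\qquad c_1=1+\frac{(5w-2)^+}{8},\qquad c_2=1+\frac{(13w-4)^+}{32}.$$
The equation $2w-1+c_1-c_0=0$ has the single solution $w=\frac{10}{21}$. It follows that
$$\lim_{f\to\infty}\Delta((s^*(0,f),f)\mu,1,D_2)=-\frac1{21}+\frac{23}{336}-\frac1{21}=-\frac3{112}\ne0.$$
So Theorem 3 of Wang (2002) is false under Conditions A–C alone. Its proof applies Condition C, which concerns fixed $s$, along values $s^*(0,f)$ that tend to infinity.

## References

Berry, D.A., Fristedt, B., 1985. Bandit Problems: Sequential Allocation of Experiments. Chapman & Hall, London.

Blackwell, D., 1953. Equivalent comparisons of experiments. Ann. Math. Statist. 24, 265–272.

Eick, S.G., 1988. The two-armed bandit with delayed responses. Ann. Statist. 16, 254–264.

Moscarini, G., Smith, L., 2002. The law of large demand for information. Econometrica 70, 2351–2366.

Raiffa, H., Schlaifer, R., 1961. Applied Statistical Decision Theory. Harvard University, Boston.

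Rosenberg, D., Solan, E., Vieille, N., 2009. On the optimal amount of experimentation in sequential decision problems. arXiv:0907.2002.

Wang, X., 2000. A bandit process with delayed responses. Statist. Probab. Lett. 48, 303–307.

Wang, X., 2002. Asymptotic properties of bandit processes with geometric responses. Statist. Probab. Lett. 60, 211–217.
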